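# The Cost of the Slowest Device: Near-Optimal Linear Convergence of Tuned Stochastic PDMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common reason to run distributed algorithms asynchronously is that slow devices should then not set the pace. The stochastic primal-dual method of multipliers (PDMM) is known to converge, but its convergence theory does not establish this benefit. In this paper, we quantify it for smooth convex costs with a strongly convex sum, under i.i.d. updates with known link probabilities. We run PDMM on a shortest-path tree, with edge-dependent penalties and averaging and one fictive node, and prove linear convergence with time constant $O(\Delta+\sqrt\kappa R)$. Here $\kappa$ is the condition number, $\Delta$ is the largest mean round-trip time, and $R$ is a root-mean-square round-trip time. The largest delay is therefore not multiplied by $\sqrt\kappa$. If every mean waiting time is the sum of a device term and a symmetric link term, no linear-span algorithm improves on this by more than a squared logarithm, in the worst case over update laws with the given probabilities. Averaging matters: on a star with one sufficiently slow device, standard PDMM with any fixed penalties can pay the full factor $\sqrt\kappa$.

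***Index Terms***— distributed optimisation, PDMM, asynchronous algorithms, transmission loss, stragglers, lower bounds

## 1. INTRODUCTION

The devices in a wireless network rarely work at the same speed. Some sleep most of the time, and others sit behind links that drop most packets. When each device holds part of an objective function, none of them can be ignored. It is then natural to ask how much the slow devices must delay the others, and whether a simple protocol can achieve this minimum.

PDMM [2, 3] is a natural candidate, since it needs neither a common clock nor acknowledgements. Jordan, Sherson and Heusdens [1] proved that it converges almost surely for strongly convex, differentiable costs when each directed edge is updated with its own probability. They motivate asynchronous operation by its insensitivity to the slowest device, but give no linear rate. Related convergence results hold for averaged operators [4] and for inequality constraints [6]. Local linear convergence of the averaged method was shown in [5].

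Explicit rates are available for other methods. Accelerated gradient descent over a spanning tree of a synchronous network has a time constant of order diameter times $\sqrt\kappa$, where $\kappa$ may be replaced by the condition number of the total cost [7]. The accelerated asynchronous bound of [8], which uses two-way exchanges and a common clock, is also $\sqrt\kappa$ times a network factor. Non-accelerated rates that reflect individual delays are given in [9]. In the stochastic-gradient complexities of [10] for heterogeneous data, the largest delay again multiplies the iteration count. The closest work is that of Zhang and Jaillet [11], who obtain sublinear rates governed by averages of update periods and of their squares, for deterministic periodic schedules. For two functions, gradient sliding [12] queries the smoother one less often. A root-mean-square law also occurs in variable-time quantum search [13].

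In this paper we prove three results for smooth convex costs with a strongly convex sum. First, suitably tuned averaged PDMM has time constant $O(\Delta+\sqrt\kappa R)$ on every connected network, for every i.i.d. update law with positive link probabilities (Theorem 3.1). The individual costs need not be strongly convex, and each message is one vector. Second, under a symmetry condition on the probabilities, this is minimax optimal among linear-span algorithms up to a squared logarithm (Theorem 3.2). Third, standard PDMM, without averaging and with fixed penalties, can be slowed down multiplicatively by a single device (Theorem 3.3). To our knowledge, Theorem 3.1 is the first accelerated linear rate for asynchronous lossy networks in which the largest delay enters additively.

## 2. BACKGROUND

This section states the problem and recalls the update equations. We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$.

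### 2.1. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, and let $\mathcal H$ be a real Hilbert space, for example a Euclidean space. We consider the consensus problem
$$
\min\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=0\quad\forall(i,j)\in\mathcal E,\tag{1}
$$
where $x_i\in\mathcal H$ and $A_{i|j}=-A_{j|i}=\pm I$.

**Assumption 2.1.** *Each $f_i$ is convex with $L_i$-Lipschitz gradient, $L_i>0$, and $\sum_if_i$ is $\beta$-strongly convex on $\mathcal H$.*

We denote the minimiser of $\sum_i f_i$ by $x^*$, and put $L=\sum_iL_i$, $\kappa=L/\beta$ and $p_i=L_i/L$.

Let $U^{(k)}_{j|i}\in\{0,1\}$ indicate that a message from node $i$ reaches node $j$ in iteration $k$. We use the update model of [1].

**Assumption 2.2.** *The families $U^{(k)}=(U^{(k)}_{j|i})$ are i.i.d. in $k$, and $\mu_{j|i}=\mathbb E[U^{(k)}_{j|i}]>0$ for every directed edge. The entries of one family may be arbitrarily dependent.*

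Give edge $(i,j)$ the length $1/\mu_{i|j}+1/\mu_{j|i}$, which is its mean round-trip time. Let $d(i,j)$ be the resulting shortest-path distance, and define
$$
\Delta=\max_{i,j}d(i,j),\qquad R=\min_{o\in\mathcal V}\Big(\sum_ip_i\,d(o,i)^2\Big)^{1/2},\qquad K=\Delta+\sqrt\kappa\,R.\tag{2}
$$
A method has *time constant* at most $\tau$ if its mean-square error is $O(\exp(-k/\tau))$.

### 2.2. Stochastic PDMM

We allow penalties $\rho_{ij}=\rho_{ji}>0$ and averaging parameters $\theta_{j|i}\in(0,1]$ that depend on the edge. In terms of the rescaled auxiliary variables $v_{i|j}=-A_{i|j}z_{i|j}/\rho_{ij}$, the iteration of [1] reads
$$
x_i^{(k+1)}=\arg\min_x\Big(f_i(x)+\sum_{j\in\mathcal N_i}\frac{\rho_{ij}}2\|x-v^{(k)}_{i|j}\|^2\Big),\tag{3}
$$
$$
v^{(k+1)}_{j|i}=v^{(k)}_{j|i}+\theta_{j|i}U^{(k+1)}_{j|i}\big(2x_i^{(k+1)}-v^{(k)}_{i|j}-v^{(k)}_{j|i}\big).\tag{4}
$$
Here $\mathcal N_i$ is the set of neighbours of $i$. Node $i$ only has to evaluate (3) when it is active, and it then sends $2x_i-v_{i|j}$ to node $j$. The choice $\theta_{j|i}=1$ is standard PDMM, and $\theta_{j|i}=1/2$ is ADMM [3].

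## 3. CONVERGENCE RATE OF STOCHASTIC PDMM

We first specify the parameters. Three lemmas then lead to the main result, Theorem 3.1. The lower bounds follow in Sections 3.3 and 3.4.

### 3.1. Definitions

Choose a root $o$ that attains the minimum in (2), and a shortest-path tree from $o$. Write $d_i=d(o,i)$. For $i\ne o$, let $\pi(i)$ be the parent of $i$ and let $\mathcal T_i$ be the subtree rooted at $i$. *Edge $i$* is the edge between $i$ and $\pi(i)$. Define
$$
u_s=2^{1-s}\Delta\quad(s\ge0),\qquad F(d)=2d+\sum_{s\ge1}2^{-s/2}u_s\lfloor d/u_s\rfloor .\tag{5}
$$
The function $F(d)-2d$ is nondecreasing, and $F(d)\le5d$.

**Definition 3.1.** ***Tuned stochastic PDMM*** *is the iteration (3)–(4) on this tree, with the following parameters. For $i\in\mathcal V\setminus\{o\}$, put*
$$
w_i=\frac{L_id_i}{K},\qquad \rho_i=\sum_{j\in\mathcal T_i}w_j,\qquad t_i=F(d_i)-F(d_{\pi(i)}).
$$
*The root also simulates a fictive child $o'$ with $f_{o'}=0$, $\rho_{o'}=\beta$ and $t_{o'}=2K$. Both directions of edge $o'$ are updated whenever the root receives a message from one fixed real child. Edge $i$ has penalty $\rho_i$, and a direction of edge $i$ with update probability $\mu$ uses $\theta=1/(\mu t_i)$.*

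In all cases $t_i\ge2/\mu$, so that $\theta\le1/2$. The $t_i$ on the path from $o$ to $j\in\mathcal V$ add up to $F(d_j)$. Hence
$$
L_jF(d_j)\le5Kw_j,\qquad \sum_{i\in\mathcal V\setminus\{o\}}\rho_it_i=\sum_{j\in\mathcal V\setminus\{o\}}w_jF(d_j)\le\frac{5LR^2}{K}\le5\beta K.\tag{6}
$$

The number $t_i$ acts as the delay of edge $i$. The jumps of $F$ place strongly averaged edges at every length scale. These damp oscillations of all frequencies, while distances to the root grow only by a constant factor. Fictive nodes are used in [6] to impose constraints. Here the fictive node supplies a slowly moving proximal centre, in the spirit of [17].

Let $G_i=\sum_{j\in\mathcal T_i}\nabla f_j(x^*)$, with $G_{o'}=0$. Then
$$
v^*_{i|\pi(i)}=x^*+G_i/\rho_i,\qquad v^*_{\pi(i)|i}=x^*-G_i/\rho_i
$$
is a fixed point of (3)–(4), at which every $x_i$ equals $x^*$. We write $e^{(k)}=v^{(k)}-v^*$ and $\xi_i^{(k)}=x_i^{(k+1)}-x^*$.

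For *any* edge variables $e$ and node variables $\xi$, define
$$
r_{j|i}=2\xi_i-e_{i|j}-e_{j|i},\qquad \gamma_i=\sum_{j\in\mathcal N_i}\rho_{ij}(e_{i|j}-\xi_i).\tag{7}
$$
We write $e_i$ and $r_i$ for the pairs that belong to the two directions of edge $i$, and put
$$
W(e)=\sum_i\rho_it_i\|e_i\|^2 .
$$
In Sections 3.1 and 3.2, sums without a stated range include the fictive node or edge. From (7),
$$
\|\xi_i-\xi_{\pi(i)}\|\le\|r_i\|,\qquad \|\xi_i\|+\|\xi_{\pi(i)}\|\lesssim\|e_i\|+\|r_i\|.\tag{8}
$$
Since $e_{j|i}+r_{j|i}=2\xi_i-e_{i|j}$, expanding the squares gives
$$
\sum_i\rho_i\big(\|e_i+r_i\|^2-\|e_i\|^2\big)=-4\sum_i\langle\gamma_i,\xi_i\rangle.\tag{9}
$$
Along the iteration, the optimality condition of (3) gives $\gamma_i^{(k)}=\nabla f_i(x_i^{(k+1)})-\nabla f_i(x^*)$. In particular, $\gamma^{(k)}_{o'}=0$.

### 3.2. Convergence proof

The weighted norm $W$ is of the type used in [1, 4], and it decreases in expectation. We show that it loses a constant fraction of its value within $O(K)$ iterations. To do so, we study the mean trajectory, which satisfies linear equations even though the algorithm is nonlinear.

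Fix a deterministic $e^{(0)}$ and an integer $N\ge K$. Denote expectations by a bar, and put
$$
W_0=W(e^{(0)}),\qquad P_k=\mathbb E\Big[\sum_i\rho_i\|r_i^{(k)}\|^2+4\sum_i\langle\gamma_i^{(k)},\xi_i^{(k)}\rangle\Big],\qquad P=\sum_{k=0}^{N-1}P_k .
$$
The means satisfy (7), and (4) gives
$$
\bar e_i^{(k+1)}=\bar e_i^{(k)}+\bar r_i^{(k)}/t_i.\tag{10}
$$

**Lemma 3.1.** *We have $\mathbb E\,W(e^{(k+1)})\le\mathbb E\,W(e^{(k)})-P_k/2$. Moreover, for $0\le k\le N$,*
$$
W_0-P\le W(\bar e^{(k)})\le W_0,\qquad \sum_i\rho_i\|\bar r_i^{(k)}\|^2+\sum_{i\in\mathcal V}\frac{\|\bar\gamma_i^{(k)}\|^2}{L_i}\le P_k.\tag{11}
$$

*Proof.* For a directed edge with $\theta\mu t=1$, and fixed $e$ and $r$,
$$
\mathbb E\big[t\|e+\theta Ur\|^2\big]=t\|e\|^2+\|e+r\|^2-\|e\|^2-(1-\theta)\|r\|^2 .
$$
Multiply by the penalty and sum over directed edges. By (9) and $\theta\le1/2$,
$$
\mathbb E\big[W(e^{(k+1)})\,\big|\,e^{(k)}\big]\le W(e^{(k)})-\tfrac12\sum_i\rho_i\|r_i^{(k)}\|^2-4\sum_i\langle\gamma_i^{(k)},\xi_i^{(k)}\rangle.\tag{12}
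$$
Cocoercivity gives $\langle\gamma_i^{(k)},\xi_i^{(k)}\rangle\ge\|\gamma_i^{(k)}\|^2/L_i$. This proves the first claim and, by Jensen's inequality, both upper bounds in (11).

For the lower bound, let $(\gamma_i',\xi_i')$ be an independent copy of $(\gamma_i,\xi_i)=(\gamma_i^{(k)},\xi_i^{(k)})$. Monotonicity of $\nabla f_i$ gives $\mathbb E\langle\gamma_i-\gamma_i',\xi_i-\xi_i'\rangle\ge0$, that is, $\langle\bar\gamma_i,\bar\xi_i\rangle\le\mathbb E\langle\gamma_i,\xi_i\rangle$. By (10) and (9),
$$
W(\bar e^{(k+1)})-W(\bar e^{(k)})\ge2\sum_i\rho_i\langle\bar e_i,\bar r_i\rangle=-\sum_i\rho_i\|\bar r_i\|^2-4\sum_i\langle\bar\gamma_i,\bar\xi_i\rangle\ge-P_k .
$$
Summing over $k$ completes the proof. □

**Lemma 3.2.** *The error at the root satisfies*
$$
\beta\sum_{k=0}^{N-1}\|\bar\xi_o^{(k)}\|^2\lesssim\frac{N^2}{K^2}P+\frac KNW_0 .
$$

*Proof.* Let $\hat\xi$ and $\hat r$ be the averages of $\bar\xi^{(k)}$ and $\bar r^{(k)}$ over $0\le k<N$. Since $\gamma_{o'}=0$, we have $\xi_{o'}=e_{o'|o}$. By (10), $\bar\xi_{o'}$ therefore moves by at most $\|\bar r_{o'}^{(k)}\|/(2K)$ in step $k$. Also $\beta\sum_{k<N}\|\bar r^{(k)}_{o'}\|^2\le P$. With (8) and Cauchy–Schwarz, we obtain for $k,l<N$
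$$
\|\bar\xi_o^{(k)}-\bar\xi_o^{(l)}\|\le\|\bar r^{(k)}_{o'}\|+\|\bar r^{(l)}_{o'}\|+\frac1{2K}\sqrt{NP/\beta}.
$$
Squaring, averaging over $l$ and summing over $k$ gives
$$
\beta\sum_{k<N}\|\bar\xi_o^{(k)}-\hat\xi_o\|^2\lesssim(N/K)^2P.\tag{13}
$$

To bound $\hat\xi_o$, let $\psi_i(\xi)=f_i(x^*+\xi)-f_i(x^*)-\langle\nabla f_i(x^*),\xi\rangle$. Convexity gives $0\le\psi_i(\xi_i^{(k)})\le\langle\gamma_i^{(k)},\xi_i^{(k)}\rangle$, so that $\sum_i\psi_i(\hat\xi_i)\le P/(4N)$ by Jensen's inequality. The descent lemma and $\|\nabla\psi_i\|^2\le2L_i\psi_i$ give
$$
\psi_i(\xi')\le2\psi_i(\xi)+L_i\|\xi'-\xi\|^2 .
$$
By strong convexity of the sum,
$$
\frac\beta2\|\hat\xi_o\|^2\le\sum_{j\in\mathcal V}\psi_j(\hat\xi_o)\le\frac P{2N}+\sum_{j\in\mathcal V}L_j\|\hat\xi_j-\hat\xi_o\|^2 .
$$
By (8) and Cauchy–Schwarz, $\|\hat\xi_j-\hat\xi_o\|^2\le F(d_j)\sum_{i:\,j\in\mathcal T_i}\|\hat r_i\|^2/t_i$. Using (6), (10) and (11), the last sum in the display is therefore at most
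$$
5K\sum_i\frac{\rho_i\|\hat r_i\|^2}{t_i}=5K\,W\Big(\frac{\bar e^{(N)}-e^{(0)}}N\Big)\le\frac{20KW_0}{N^2}.
$$
Hence $\beta N\|\hat\xi_o\|^2\le P+40KW_0/N$. Together with (13), this proves the lemma. □

The third lemma is deterministic, and it is where the jumps of $F$ are used. Define
$$
Q(e,\xi)=\sum_i\rho_i\|r_i\|^2+\sum_{i\in\mathcal V}\frac{\|\gamma_i\|^2}{L_i}+\beta\|\xi_o\|^2 .
$$

**Lemma 3.3.** *Let $e$ and $\xi$ have entries in the complexification of $\mathcal H$, with $r,\gamma$ given by (7) and $\gamma_{o'}=0$. Let $\lambda\in\mathbb C$ and $\eta_i=\lambda e_i-r_i/t_i$. Then*
$$
W(e)\lesssim K\,Q(e,\xi)+K^2\,W(\eta).
$$

*Proof.* See Appendix A. □

**Theorem 3.1.** *There is a universal $c>0$ with the following property. Under Assumptions 2.1 and 2.2, and from any deterministic initial point, tuned stochastic PDMM satisfies*
$$
\mathbb E\,W(e^{(k)})\lesssim\exp(-ck/K)\,W(e^{(0)}),\qquad K=\Delta+\sqrt\kappa R,
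$$
*and every $x_i^{(k)}$ converges to $x^*$ almost surely. If $v^{(0)}=0$, then*
$$
\sum_{i\in\mathcal V}p_i\,\mathbb E\|x_i^{(k+1)}-x^*\|^2\lesssim K^2\exp(-ck/K)\Big(\|x^*\|^2+\sum_{i\in\mathcal V}\frac{\|\nabla f_i(x^*)\|^2}{\beta L_i}\Big).\tag{14}
$$

*Proof.* We pass from Lemma 3.3 to the time domain with a window argument from control theory [14]. Let $\chi_k=\sin(\pi k/N)$ for $0\le k\le N$, and $\chi_k=0$ otherwise. By (10),
$$
\chi_{k+1}\bar e_i^{(k+1)}-\chi_k\bar e_i^{(k)}=\chi_k\bar r_i^{(k)}/t_i+\eta_i^{(k)},\qquad \eta^{(k)}=(\chi_{k+1}-\chi_k)\bar e^{(k+1)} .
$$
At each frequency $\omega$, the Fourier transforms of $\chi_k\bar e^{(k)}$, $\chi_k\bar\xi^{(k)}$ and $\eta^{(k)}$ therefore satisfy the hypotheses of Lemma 3.3 with $\lambda=\exp(\mathrm i\omega)-1$. Parseval's identity gives
$$
\sum_k\chi_k^2\,W(\bar e^{(k)})\lesssim K\sum_{k=0}^{N-1}Q(\bar e^{(k)},\bar\xi^{(k)})+K^2\sum_{k=0}^{N-1}W(\eta^{(k)}).
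$$
We have $\sum_k\chi_k^2=N/2$ and $W(\eta^{(k)})\le\pi^2W_0/N^2$. Inserting Lemmas 3.1 and 3.2 and dividing by $N/2$, we find a universal $C\ge1$ such that
$$
W_0-P\le C\Big(\frac NKP+\frac{K^2}{N^2}W_0\Big).
$$
Take $N=\lceil\sqrt{2C}K\rceil$. Then $P\ge c_1W_0$ for a universal $c_1\in(0,1)$, and Lemma 3.1 gives $\mathbb E\,W(e^{(N)})\le(1-c_1/2)W_0$. This holds for every initial point. The Markov property and the monotonicity of $\mathbb E\,W(e^{(k)})$ now give the first claim.

By (12), $\sum_i\rho_i\|r_i^{(k)}\|^2\le2W(e^{(k)})$. We also have $t_i\ge1$, $\rho_{o'}=\beta$, and $\rho_i\ge p_i\beta/K$ for $i\in\mathcal V\setminus\{o\}$. Hence (8) yields
$$
\sum_{i\in\mathcal V}p_i\|\xi_i^{(k)}\|^2\lesssim\frac K\beta\,W(e^{(k)}).
$$
The expectations of the right-hand side are summable, which proves almost sure convergence.

Finally, let $v^{(0)}=0$. Then $\|e_i^{(0)}\|^2=2\|x^*\|^2+2\|G_i\|^2/\rho_i^2$. For $i\in\mathcal V\setminus\{o\}$ we have $\|G_i\|^2\le\rho_i\sum_{j\in\mathcal T_i}\|\nabla f_j(x^*)\|^2/w_j$. By (6),
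$$
W_0\lesssim K\Big(\beta\|x^*\|^2+\sum_{j\in\mathcal V}\|\nabla f_j(x^*)\|^2/L_j\Big),
$$
which proves (14). □

### 3.3. Optimality

We compare tuned PDMM with a version of the black-box algorithms of [7, 15].

**Definition 3.2.** *In a* ***linear-span algorithm***, *node $i$ keeps a subspace of $\mathcal H$, initially $\{0\}$, which contains its estimate. It may enlarge this subspace any number of times by applying $\nabla f_i$, the conjugate gradient $\nabla f_i^*$, or any proximal map of $f_i$ to its elements. If $U^{(k)}_{j|i}=1$, node $j$ receives the entire subspace that node $i$ held before round $k$.*

Such algorithms may use a global clock and messages of unlimited size. Tuned PDMM with $v^{(0)}=0$ belongs to this class.

**Assumption 3.1.** *There are $a_i\ge0$ and $b_{ij}=b_{ji}\ge0$ such that $1/\mu_{j|i}=a_i+b_{ij}$.*

This covers arbitrary symmetric link probabilities. It also covers arbitrary node activation probabilities combined with a common loss rate.

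We use Bourgain's embedding theorem in the following form [16]. For every pseudometric $\tilde d$ on $n\ge2$ points there is a random subset $S$ such that, with $\tilde d(\cdot,\emptyset)=0$,
$$
\mathbb E\,|\tilde d(i,S)-\tilde d(j,S)|\gtrsim\tilde d(i,j)/\ln n\qquad\text{for all }i,j.\tag{15}
$$

**Theorem 3.2.** *Fix a connected graph, probabilities satisfying Assumption 3.1, and constants $L_i,\beta$ with $\kappa\ge2$. Let $\Lambda=\ln(L/\min_iL_i)$. There are an i.i.d. update law with these probabilities, and quadratic costs on $\mathcal H=L^2(\mathbb R)^2$ satisfying Assumption 2.1 with $x^*\neq0$, such that the following holds. After $k$ rounds of any linear-span algorithm, the estimate $x_i$ of every node satisfies*
$$
\mathbb E\|x_i-x^*\|^2\ge\|x^*\|^2\exp\big(-C\Lambda-C\Lambda^2k/K\big),
$$
*where $C$ is universal.*

*Proof.* Put $p_{\min}=\min_ip_i$, so that $\Lambda=\ln(1/p_{\min})\ge\ln n$.

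*Step 1: a function on the network.* Let $\epsilon=R/(8n)$, $\tilde a_i=(a_i-\epsilon)^+$ and $\tilde b_{ij}=(b_{ij}-\epsilon)^+$. Let $\tilde d$ be the shortest-path pseudometric for the lengths $\tilde a_i+\tilde a_j+2\tilde b_{ij}$. Then $d-R/2\le\tilde d\le d$. Since $R\le\Delta$ and $\sum_{i,j}p_ip_jd(i,j)^2\ge R^2$, it follows that
$$
\max_{i,j}\tilde d(i,j)\ge\Delta/2,\qquad \sum_{i,j}p_ip_j\tilde d(i,j)^2\ge R^2/4 .
$$
We choose $\phi_i=\tilde d(i,S)\in[0,\Delta]$ for a suitable set $S$. If $\Delta\ge\sqrt\kappa R$, we take a single node such that $\max\phi-\min\phi\ge\Delta/2$. Otherwise, (15) and Jensen's inequality provide a set for which
$$
\sigma^2:=\sum_{i,j}p_ip_j(\phi_i-\phi_j)^2\gtrsim R^2/\ln^2n .
$$
Let $M(\alpha)=\sum_ip_i\exp(\alpha\phi_i)$ and $q=(\kappa+1)/(\kappa-1)$. Since $\phi$ is not constant, there is an $\alpha>0$ with
$$
M(\alpha)M(-\alpha)=\sum_{i,j}p_ip_j\cosh\big(\alpha(\phi_i-\phi_j)\big)=q^2 .
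$$
This equation implies
$$
\alpha^2\sigma^2/2\le q^2-1\le16/\kappa,\qquad p_{\min}^2\exp\big(\alpha(\max\phi-\min\phi)\big)\le9 .
$$
For either choice of $S$, we conclude that $\alpha\lesssim\Lambda/K$.

*Step 2: the costs.* The chain constructions of [7, 15] use two groups of nodes. We instead give every node its own shift. For $x=(y,y')\in\mathcal H$, define the orthogonal projection
$$
(\Pi_ix)(s)=\tfrac12\big(y(s)-y'(s+\phi_i),\ y'(s)-y(s-\phi_i)\big),
$$
and let $H_i=\beta I+(L-\beta)\Pi_i$. Set
$$
x^*(s)=\mathbf 1_{\{s>0\}}\exp(-\alpha s)\,\big(1,\ M(\alpha)/q\big),\qquad g=\sum_ip_iH_ix^*,
$$
$$
f_i(x)=p_i\big(\tfrac12\langle H_ix,x\rangle-\langle g,x\rangle\big).
$$
These costs satisfy Assumption 2.1, and their sum is minimised by $x^*$. For $s>\Delta$, the two components of $g(s)$ are proportional to
$$
q-M(\alpha)M(-\alpha)/q\qquad\text{and}\qquad q\cdot M(\alpha)/q-M(\alpha).
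$$
Both are zero, so $g$ vanishes on $(\Delta,\infty)$.

*Step 3: growth of supports.* Let $\mathcal H_i(Y)$ consist of the pairs with $y=0$ on $(Y,\infty)$ and $y'=0$ on $(Y+\phi_i,\infty)$. This subspace is invariant under $\Pi_i$, and it contains $g$ if $Y\ge\Delta$. It is then preserved by all local operations of node $i$, since these only involve $I$, $\Pi_i$ and $g$. Moreover,
$$
\mathcal H_i(Y)\subseteq\mathcal H_j\big(Y+(\phi_i-\phi_j)^+\big).
$$
The subspace of node $i$ therefore stays in $\mathcal H_i(Y_i)$, where initially $Y_i=\Delta$, and a message from $i$ to $j$ replaces $Y_j$ by $\max\{Y_j,Y_i+(\phi_i-\phi_j)^+\}$.

Let $X_k=\max_i(Y_i-\tilde a_i)$ after round $k$. Note that $\tilde a_i\le\Delta$. A message from $i$ to $j$ can produce a value of $Y_j-\tilde a_j$ that exceeds the previous maximum by at most
$$
(\phi_i-\phi_j)^++\tilde a_i-\tilde a_j\le2\min\{\tilde a_i+\tilde b_{ij},\Delta\}.
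$$
The right-hand side is at most $2\min\{1/\mu_{j|i},\Delta\}$, and it is zero if $1/\mu_{j|i}\le\epsilon$.

Now let $\zeta_k$ be i.i.d. uniform on $(0,1)$, and put $U^{(k)}_{j|i}=\mathbf 1\{\zeta_k\le\mu_{j|i}\}$. Every active link has $1/\mu_{j|i}\le1/\zeta_k$. Thus
$$
\mathbb E[X_k-X_{k-1}]\le2\int_0^{1/\epsilon}\min\{1/\zeta,\Delta\}\,d\zeta=2\big(1+\ln(\Delta/\epsilon)\big)\lesssim\Lambda,
$$
where the last step uses $R\ge\sqrt{p_{\min}}\,\Delta/2$.

After round $k$, every estimate vanishes on $(X_k+2\Delta,\infty)$. Its squared error is therefore at least $\|x^*\|^2\exp(-2\alpha(X_k+2\Delta))$. Jensen's inequality, $X_0\le\Delta\le K$ and $\alpha\lesssim\Lambda/K$ complete the proof. □

Under the assumptions of Theorem 3.2, the best dimension-independent time constant that can be guaranteed from the probabilities $\mu_{j|i}$ alone thus lies between $K/\Lambda^2$ and $K$, up to universal constants. For equal $L_i$ we have $\Lambda=\ln n$. The theorem does not exclude faster methods for one particular joint law, such as independent links.

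### 3.4. Standard PDMM

Consider a star with $n\ge3$ nodes and centre $o$. Leaf $1$ is slow, in the sense that $\mu_{o|1}=\mu$. All other directed edges are updated in every iteration. We take scalar costs $f_i(x)=c_ix^2/2$ with $c_i\in\{1,\kappa\}$. These satisfy Assumption 2.1 with $L_i=\kappa$, $\beta=n$ and $x^*=0$.

**Theorem 3.3.** *Let $\kappa>81$, and fix any edge penalties on this star. There are such costs and an initial point for which, for all sufficiently small $\mu$, standard stochastic PDMM satisfies*
$$
\sum_k\exp\big(9\mu k/\sqrt\kappa\big)\,\mathbb E|x_1^{(k)}|^2=\infty .
$$
*In particular, its time constant is at least $\sqrt\kappa/(9\mu)$.*

*Proof.* Let $\rho_j$ be the penalty of leaf $j$. By (3), this leaf sends $q_jv_{j|o}$, where $q_j=(\rho_j-c_j)/(\rho_j+c_j)\in(-1,1)$. Give all nodes other than $1$ the same curvature $c$, and put
$$
q'=\frac{\rho_1-(n-1)c}{\rho_1+(n-1)c}.
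$$
Choose $c_1,c\in\{1,\kappa\}$ so that $c_1/\rho_1$ and $(n-1)c/\rho_1$ both lie outside $(\kappa^{-1/2},\kappa^{1/2})$. Then $|q_1|,|q'|\ge1-2/\sqrt\kappa$, and so $(q_1q')^2\ge1-8/\sqrt\kappa$.

Let $T_1$ and $T_0$ be the iteration matrices when the slow link is active and idle, respectively. Write $m=v_{o|1}$, which $T_0$ leaves unchanged. On the subspace $m=0$, the matrix $T_0^2$ is a strict contraction in the $\rho$-weighted norm, because the centre acts nonexpansively and the leaves contract. Hence $T_0^h$ converges to a matrix $T_\infty$ as $h\to\infty$.

The matrix $T_\infty$ maps each state to the equilibrium determined by $m$. There, the fast nodes agree on $x=\rho_1m/(\rho_1+(n-1)c)$, and $v_{1|o}=2x-m=q'm$. Thus $T_1T_\infty$ depends only on the coordinate $m$, which it multiplies by $q_1q'$.

Let $\delta=9/\sqrt\kappa<1$, and let $h$ be geometric with mean $1/\mu$. As $\mu\to0$, we have $\mathbb E\exp(\delta\mu h)\to1/(1-\delta)$, while each fixed value of $h$ has vanishing probability. Therefore
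$$
\mathcal M_\mu:=\mathbb E\big[\exp(\delta\mu h)\,(T_1T_0^{h-1})^{\otimes2}\big]\ \longrightarrow\ \frac{(T_1T_\infty)^{\otimes2}}{1-\delta}.
$$
The limit has rank one and eigenvalue $(q_1q')^2/(1-\delta)>1$. The corresponding spectral projection has diagonal entry $1$ at the coordinate $m\otimes m$. By continuity of simple eigenvalues and their projections, that diagonal entry of $\mathcal M_\mu^l$ is unbounded in $l$ whenever $\mu$ is small.

Start with $m=1$ and all other coordinates zero, and let $k_l$ be the time of the $l$-th activation of the slow link. The entry in question equals $\mathbb E[\exp(\delta\mu k_l)|m^{(k_l)}|^2]$. Since $m^{(k_l)}=(1-c_1/\rho_1)x_1^{(k_l)}$, the series diverges. □

## 4. EXAMPLES AND RESULTS

This section evaluates the bounds in three situations with equal $L_i$.

*Transmission losses.* Suppose that node $i$ is active with probability $\nu_i$, and that packets are lost with probability $\ell$, independently of the activations. Then $\mu_{j|i}=\nu_i(1-\ell)$, and Assumption 3.1 holds. All distances, and hence $K$, are proportional to $1/(1-\ell)$. The guaranteed rate of the tuned method is thus proportional to the delivery probability. A similar dependence was observed for standard PDMM in the simulations of [1].

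*Many slow devices.* Suppose that the fast nodes form a connected subnetwork of round-trip diameter $\Delta_0$. Let each of the remaining $n_s$ nodes be joined to it by an edge of length at most $\tau$. Then $\Delta\le\Delta_0+2\tau$ and $R\le\Delta_0+\tau\sqrt{n_s/n}$, so
$$
K\lesssim\sqrt\kappa\,\Delta_0+\tau\big(1+\sqrt{\kappa n_s/n}\big).
$$
If $n_s\le n/\kappa$, all slow devices together add only $O(\tau)$. The usual bound for an accelerated method that waits for them in every step contains the term $\sqrt\kappa\,\tau$.

*One slow device.* On the star of Section 3.4 with $n\ge\kappa>81$, we have $K\lesssim\sqrt\kappa+1/\mu$. For small $\mu$, tuned PDMM asymptotically needs a bounded number of messages from the slow device per digit of accuracy. By Theorem 3.3, standard PDMM with fixed penalties needs $\Omega(\sqrt\kappa)$ such messages in the worst case.

## 5. CONCLUSIONS

For smooth convex costs with a strongly convex sum, tuned stochastic PDMM has time constant $O(\Delta+\sqrt\kappa R)$ under every i.i.d. update law with positive link probabilities. The largest delay enters additively, and only the root-mean-square delay is multiplied by $\sqrt\kappa$. Under Assumption 3.1 and for $\kappa\ge2$, this is optimal among linear-span algorithms up to a factor $O(\Lambda^2)$, in the worst case over joint update laws. Standard PDMM with fixed penalties does not have this property. The tuning needs the link probabilities, the constants $L_i$ and $\beta$, and a shortest-path tree. Whether the same rate can be reached without this information, and whether the logarithmic gap can be closed, is not settled here.

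## Appendix A: Proof of Lemma 3.3

Define $J_i=\rho_i(e_{i|\pi(i)}-\xi_i)$, and let $\tilde r_i$ be the mean of the two components of $r_i$. From (7), for $i\ne o$,
$$
e_{i|\pi(i)}=\xi_i+\frac{J_i}{\rho_i},\qquad e_{\pi(i)|i}=\xi_i-\frac{J_i}{\rho_i}-r_{\pi(i)|i},\qquad J_i=\gamma_i+\sum_{j:\,\pi(j)=i}(J_j+\rho_j\tilde r_j).\tag{16}
$$
Together with (8), this gives
$$
\|e_i\|^2\lesssim\|\xi_i\|^2+\|J_i\|^2/\rho_i^2+\|r_i\|^2,\qquad \|J_i\|\lesssim\rho_i(\|e_i\|+\|r_i\|).\tag{17}
$$
For the fictive edge, $J_{o'}=\gamma_{o'}=0$. By (8) and (17), its contribution to $W(e)$ is $\lesssim\beta K(\|\xi_o\|^2+\|r_{o'}\|^2)\le KQ$. From here on we consider only real edges.

*Step 1: cutting the tree.* Fix $s\ge0$ and write $u=u_s$. Call edge $i$ *cut* if $\lfloor d_i/u\rfloor>\lfloor d_{\pi(i)}/u\rfloor$. Let $\mathcal C$ be the set of cut edges and $\mathcal I$ the set of the others. For $s=0$ no edge is cut. For $s\ge1$, (5) gives
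$$
t_i\ge2^{-s/2}u\qquad(i\in\mathcal C).\tag{18}
$$
Deleting the cut edges splits the tree into pieces. For $i,j\in\mathcal I$, write $i\preceq j$ if they lie in the same piece and $j\in\mathcal T_i$.

Since the scales are dyadic, $F(lu+d)=F(lu)+F(d)$ for integers $l\ge0$ and $0\le d<u$. The $t_i$ along any descending path inside a piece therefore add up to at most $5u$. In particular,
$$
\sum_{i\preceq j}t_i\le\min\{5u,F(d_j)\},\qquad \sum_{j\succeq i}\rho_jt_j\le5u\rho_i.\tag{19}
$$
The second bound follows by writing $\rho_j=\sum_{l\in\mathcal T_j}w_l$ and exchanging the sums. In the same way, a piece with top node $q\ne o$ has $\sum_j\rho_jt_j\le5u\rho_q$. For the piece that contains $o$, this sum is at most $5\beta K$ by (6).

Put
$$
W_{\mathcal I}=\sum_{i\in\mathcal I}\rho_it_i\|e_i\|^2,\qquad D=\sum_{i\in\mathcal I}\frac{\rho_i\|r_i\|^2}{t_i},\qquad B=u\sum_{q\in\mathcal C}\rho_q\big(\|e_q\|^2+\|r_q\|^2\big).
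$$

*Step 2: a bound inside the pieces.* We claim that
$$
W_{\mathcal I}\le C_0\big(KQ+u^2D+B\big)\tag{20}
$$
for a universal $C_0$. We estimate the three terms in the first bound of (17).

For the first term, let $q$ be the top node of the piece that contains $j\in\mathcal I$. By (8), Cauchy–Schwarz and (19),
$$
\|\xi_j-\xi_q\|^2\le5u\sum_{i\preceq j}\|r_i\|^2/t_i .
$$
After multiplication by $\rho_jt_j$, these terms sum to at most $25u^2D$, by (19). If $q\ne o$, edge $q$ is cut and (8) bounds $\xi_q$. Hence
$$
\sum_{j\in\mathcal I}\rho_jt_j\|\xi_j\|^2\lesssim u^2D+\beta K\|\xi_o\|^2+B .
$$

For the second term, unroll the recursion in (16) inside a piece:
$$
J_i=\sum_{j\succeq i}\gamma_j+\sum_{j\succeq i,\ j\ne i}\rho_j\tilde r_j+\sum_{q\in\mathcal C:\ \pi(q)\succeq i}(J_q+\rho_q\tilde r_q).
$$
Apply Cauchy–Schwarz to these sums with weights $w_j$, $\rho_jt_j$ and $\rho_q$, respectively. The weights add up to at most $\rho_i$, $5u\rho_i$ and $\rho_i$. The last bound holds because the subtrees $\mathcal T_q$ are disjoint. With (17), we obtain
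$$
\frac{\|J_i\|^2}{\rho_i}\lesssim\sum_{j\succeq i}\frac{\|\gamma_j\|^2}{w_j}+u\sum_{j\succeq i}\frac{\rho_j\|r_j\|^2}{t_j}+\sum_{q\in\mathcal C:\ \pi(q)\succeq i}\rho_q\big(\|e_q\|^2+\|r_q\|^2\big).
$$
Multiply by $t_i$ and sum over $i\in\mathcal I$. By (19) and $F(d_j)/w_j\le5K/L_j$,
$$
\sum_{i\in\mathcal I}t_i\|J_i\|^2/\rho_i\lesssim KQ+u^2D+B .
$$

For the third term, $t_i\le5u$ on $\mathcal I$, so $\sum_{i\in\mathcal I}\rho_it_i\|r_i\|^2\le25u^2D$. This proves (20).

*Step 3: choice of the scale.* Since $r_i/t_i=\lambda e_i-\eta_i$, we have $D\le2|\lambda|^2W_{\mathcal I}+2W(\eta)$. Let $s\ge0$ be the smallest integer with $4C_0u_s^2|\lambda|^2\le1$. The multiple of $W_{\mathcal I}$ on the right of (20) can then be absorbed on the left. As $u\le2\Delta$, this gives
$$
W_{\mathcal I}\lesssim KQ+\Delta^2W(\eta)+B.\tag{21}
$$
If $s=0$, there are no cut edges and the proof is complete.

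If $s\ge1$, minimality of $s$ gives $|\lambda|\gtrsim1/u$. For $q\in\mathcal C$, it follows that
$$
\|e_q\|^2\lesssim u^2\big(\|r_q\|^2/t_q^2+\|\eta_q\|^2\big).
$$
By (18) we have $u\le2^{s/2}t_q$, and by (5) we have $2^su=2\Delta$. Therefore
$$
(t_q+u)\|e_q\|^2\lesssim2^{s/2}u^2\Big(\frac{\|r_q\|^2}{t_q}+t_q\|\eta_q\|^2\Big)\lesssim\Delta\|r_q\|^2+\Delta^2t_q\|\eta_q\|^2 .
$$
Multiplying by $\rho_q$ and summing over the cut edges gives
$$
\sum_{q\in\mathcal C}\rho_qt_q\|e_q\|^2+B\lesssim\Delta Q+\Delta^2W(\eta).
$$
Together with (21) and $\Delta\le K$, this proves the lemma. □
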